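\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Minimax Limits for Monitoring Predictions:\\ When Does the Training Sample Cease to Be a Baseline?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{St26} monitors the predictions of a projection vector, estimated with error $\sqrt{r/m}$ from $m$ observations in dimension $d$, and reuses these observations as the baseline. His theory admits any estimator but needs $dr$ to be polynomially smaller than $m$. We determine what happens beyond this range, in the worst case over estimators. We consider all rules which see the training sample, know the estimator, and afterwards observe only the predictions. The data are i.i.d.\ and arbitrarily close to a nearly isotropic Gaussian law, with $d\to\infty$ and $d,r=o(m)$. For this class we find the exact limiting maximin power. Estimation costs no power against any local alternative if and only if $dr=o(m)$. If $dr/m\to\infty$, the training sample does not help to detect an early relative change below $4\sqrt{dr}/m$, and the constant $4$ is sharp. The proof hides a secret sharing scheme in one coordinate of the data. The same device applies to arbitrary finite families of laws and models, once a feature uniformly close to independent noise is added. Estimating the risk of the one model chosen by a worst-case known algorithm is then, within a factor of two, as hard as estimating the risks of all models simultaneously.
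\end{abstract}

\section{Introduction}

A trained model is often watched through its outputs: current predictions are compared with those made on the training sample, and the model is retrained when the two disagree. \citet{St26} develops this approach for projections $\hat v^\top Y$, which include the output of a network with a linear last layer and the return of a portfolio. His detectors follow \citet{CSW96} and \citet{HHKS04}. They cumulate squared predictions and center them at their training average, so the same $m$ observations are used to fit $\hat v$ and to set the baseline. Any estimator with $\|\hat v-v\|_2=O_\P(\sqrt{r/m})$ is allowed, provided that
\begin{equation}\label{growth}
\sqrt{dr}=O(m^\zeta)\qquad\text{for some }\zeta<1/2 .
\end{equation}
For the usual rate $r=d$ the dimension must stay below $\sqrt m$. Under sparsity, the size $s$ of the support replaces $d$.

One may suspect that \eqref{growth} is a defect of the detector. A training average is optimistic, but optimism can often be removed by cross-validation or a bias correction, and whoever runs the monitor usually knows the training algorithm. The condition might also be a price for the heavy tails, serial dependence or large eigenvalues that Steland's model permits.

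This paper shows that neither explanation is right. We take i.i.d.\ data arbitrarily close to a nearly isotropic Gaussian law, with $d\to\infty$ and $d,r=o(m)$. We admit every monitor that knows the estimator, sees the whole training sample and then observes the predictions. Suppose that $dr/m\to\lambda$ and that the second moments at monitoring time $k\le Tm$ are multiplied by $1+f(k/m)/\sqrt m$. For the worst estimator, the best power that can be guaranteed at level $\alpha$ tends to $\Phi(\rho_\lambda(f)-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$ and
\begin{equation}\label{rho}
\rho_\lambda(f)^2=\frac12\int_0^T(f(t)-\bar f)^2\,dt+\frac{T}{2(1+T)}\bigl(|\bar f|-4\sqrt\lambda\bigr)_+^2,
\qquad \bar f=\frac1T\int_0^Tf(t)\,dt .
\end{equation}
The first term comes from comparing the monitoring period with itself. The second is the value of the training sample. It starts to decrease as soon as $\lambda>0$ and vanishes at a finite $\lambda$. Hence \eqref{growth} cannot be relaxed beyond $dr=o(m)$ without losing power, whichever monitor of the predictions is used.

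The difficulty is that the estimator is known. An oracle with access to the true parameter could align $\hat v-v$ with the sampling error and keep the degree of alignment secret. A real estimator sees only the training sample, and so does the monitor. We overcome this by letting each observation carry a share of a secret. Together, the $m$ shares disclose the direction that the oracle would have chosen, and essentially nothing else. A variant of this argument applies to arbitrary finite classes of models.

Other limits to the assessment of trained models are known. \citet{LB24} treat the algorithm as a black box, and \citet{NUW26} bound the accuracy of $k$-fold cross-validation. These results do not apply to arbitrary procedures with full knowledge of the algorithm. The closest works are \citet{El16} and \citet{GNSW24}, to whom we owe the idea that algebraic codes in the data can leave a risk undetermined by the sample. They study adaptive statistical queries and overparameterized classes, respectively, whereas here the dimension is $o(m)$ and the constants are exact. Cryptography also underlies the lower bounds for many adaptive queries of \citet{HU14} and \citet{NST23}. Our Lemma~\ref{LemSum} is a rearrangement of the ad hoc summation protocol of \citet{BGIK16}, see also \citet{BIK17}, which builds on \citet{Sh79} and \citet{FKN94}. The upper bounds combine the Cauchy--Schwarz argument of \citet[Lemma~3]{St26} with linear tests that allow for a bounded bias, as in \citet{Do94} and \citet{AK18}.

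Section~\ref{SecFrame} sets up the problem and Section~\ref{SecAsy} states the results for projections. Section~\ref{SecGen} treats general learners. Applications and the scope of the examples are discussed in Section~\ref{SecApp}. All proofs are in Section~\ref{SecProofs}.

\section{Monitoring Framework}\label{SecFrame}

Let $Y_1,Y_2,\ldots$ be i.i.d.\ random vectors in $\R^d$ with law $P$ and second moment matrix $M$. A \emph{learner} is a measurable map from the training sample $Y_1,\ldots,Y_m$ to a vector $\hat v\in\R^d$. The true and the in-sample baseline are
\[
\theta_m=\hat v^\top M\hat v,\qquad \hat\theta_m=\frac1m\sum_{i=1}^m(\hat v^\top Y_i)^2 .
\]
A change is described by a deterministic sequence $a=(a_k)$ with $a_k>-1$. The $k$th input of the monitoring period is $\sqrt{1+a_k}\,Y_{m+k}$, and the prediction is
\[
\hat Y_k=\sqrt{1+a_k}\;\hat v^\top Y_{m+k},\qquad k\ge1 .
\]
The null hypothesis is $a=0$. A change multiplies the second moment of every projection by $1+a_k$, so it affects the true and the estimated projection alike. We write $\P_{P,a}$ for the resulting probability.

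A \emph{monitor} is a possibly randomized stopping time $\tau$ for the filtration generated by $Y_1,\ldots,Y_m,\hat Y_1,\ldots,\hat Y_k$, $k\ge1$. It may be tailored to the learner and to the alternative, and there is no limit on its computations. The projection detectors of \citet{St26} are monitors in this sense. An \emph{alarm} is the event $\{\tau<\infty\}$ in open-end monitoring, and $\{\tau\le Tm\}$ in closed-end monitoring with a fixed $T>0$.

Fix $\alpha\in(0,1)$ and classes $\calP_m$ of laws and $\mathcal V_m$ of learners. A monitor has level $\alpha$ if $\P_{P,0}(\text{alarm})\le\alpha$ for all $P\in\calP_m$. The power that can be guaranteed for every learner is
\[
\Pi_m(a)=\inf_{\hat v\in\mathcal V_m}\ \sup_{\tau\text{ of level }\alpha}\ \inf_{P\in\calP_m}\P_{P,a}(\text{alarm}).
\]
Note the order: the monitor is chosen after the learner, and the learner does not depend on $P$.

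\section{Asymptotics}\label{SecAsy}

\subsection{Assumptions}

All limits are taken as $m\to\infty$.

\medskip\noindent\textbf{Assumption B--i} The sequences $d=d_m$ and $r=r_m>0$ satisfy $d\to\infty$, $d=o(m)$ and $r=o(m)$.

\medskip\noindent\textbf{Assumption B--ii} For some sequence $0<\eta_m\le m^{-2}$, the class $\calP_m$ consists of the laws of all centered vectors $Y$ that can be coupled with a vector $\tilde Y\sim N(0,\Sigma)$ such that
\[
\|Y-\tilde Y\|_2\le\eta_m\quad\text{a.s.},\qquad \|\Sigma-I\|_{op}\le(d/m)^{1/4}.
\]

\noindent\textbf{Assumption B--iii} The class $\mathcal V_m$ consists of all learners with $\|\hat v-v\|_2\le\sqrt{r/m}$ for every sample, where $v=(1,0,\ldots,0)^\top$.

\medskip
The sequence $\eta_m$ may decrease arbitrarily fast. The data are i.i.d., with well-conditioned covariance and uniformly bounded coordinatewise moments of every order. They therefore belong to the model of \citet{St26}, and the learners attain the rate in his Assumption A--iv. Our lower bounds remain valid for any larger classes, in particular when $v$ is unknown. The monitors attaining them do not use $v$. Put
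\[
\varepsilon=\sqrt{r/m},\qquad b_m=\frac{\sqrt{dr}}{m}.
\]

\subsection{Estimation of the baseline}

The effect of estimating $v$ on the error of $\hat\theta_m$ is at most about $2b_m$, and in the worst case no correction reduces it.

\begin{Proposition}\label{PropBase}
Suppose that Assumptions B--i to B--iii hold.
\begin{itemize}
\item[(i)] Along every sequence of learners in $\mathcal V_m$ and laws in $\calP_m$,
\[
\hat\theta_m/\theta_m-1=\sqrt{2/m}\,G_m+B_m,\qquad G_m\stackrel d\to N(0,1),\quad |B_m|\le(2+o_\P(1))\,b_m .
\]
\item[(ii)] There are learners in $\mathcal V_m$ such that, for every $c<2$ and all estimators $\tilde\theta_m$ based on the training sample,
\[
\liminf_{m\to\infty}\ \sup_{P\in\calP_m}\P_{P,0}\bigl(|\tilde\theta_m-\theta_m|>c\,b_m\bigr)\ge\frac12 .
\]
\end{itemize}
\end{Proposition}

\subsection{Maximin power}

We first consider closed-end monitoring. The local functional alternatives of \citet[Theorem~5]{St26} correspond to $f(t)=\Delta(t-\vartheta)\mathbf 1_{t\ge\vartheta}$.

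\begin{Theorem}\label{ThClosed}
Suppose that Assumptions B--i to B--iii hold and $dr/m\to\lambda\in[0,\infty]$. Let $f:[0,T]\to\R$ have bounded variation, and let $a_k=f(k/m)/\sqrt m$. Then, in closed-end monitoring,
\[
\Pi_m(a)\to\Phi\bigl(\rho_\lambda(f)-z_\alpha\bigr),
\]
where $\rho_\lambda(f)\ge0$ is given by \eqref{rho}, the second term being zero for $\lambda=\infty$.
\end{Theorem}

The value at $\lambda=0$ is also the limit for the known projection $\hat v=v$. If $\bar f\ne0$, it is attained only for $\lambda=0$. If $\lambda\ge\bar f^2/16$, the limit is attained by a monitor which never looks at the training sample.

When $dr/m\to\infty$, early changes much larger than $m^{-1/2}$ escape detection, even if monitoring goes on forever.

\begin{Theorem}\label{ThOpen}
Suppose that Assumptions B--i to B--iii hold and $dr/m\to\infty$. Let $a_k=c\,b_m\mathbf 1_{k\ge k^*}$, where $c\in\R$ is fixed and $k^*b_m^2\to\nu\in[0,\infty)$. Then, in open-end monitoring,
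\[
\Pi_m(a)\to
\begin{cases}
\Phi\bigl(|c|\sqrt{\nu/2}-z_\alpha\bigr), & |c|<4,\\
1, & |c|>4 .
\end{cases}
\]
For $|c|<4$ the limit is attained without looking at the training sample.
\end{Theorem}

In particular, if $|c|<4$ and $k^*=o(m^2/(dr))$, the guaranteed power is asymptotically no larger than the level.

\subsection{Sparse projections}

Under sparsity the same limits hold with $s$ in place of $d$, even though the support is recovered exactly. Here the examples involve only Gaussian and binary variables.

\begin{Corollary}\label{CorSparse}
Let $s\to\infty$, $s=o(m)$, $0<r=o(m)$ and $d\ge m^5$. Let $v$ be a unit vector with support $\{1,\ldots,s\}$, and let $\mathcal V_m$ consist of the learners which always have this support and satisfy $\|\hat v-v\|_2\le\sqrt{r/m}$. Let $\calP_m$ consist of the laws under which
\begin{itemize}
\item[(a)] the first $s$ coordinates are $N(0,\Sigma)$ with $\|\Sigma-I\|_{op}\le(s/m)^{1/4}$, and
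\item[(b)] each further coordinate is a centered sign, uncorrelated with all other coordinates.
\end{itemize}
Then Proposition~\ref{PropBase} and Theorems~\ref{ThClosed} and~\ref{ThOpen} hold with $sr$ in place of $dr$.
\end{Corollary}

\section{Estimating the baseline of general learners}\label{SecGen}

The in-sample baseline is accurate to about $2b_m+O_\P(m^{-1/2})$ simultaneously for all vectors that the learner might return. Proposition~\ref{PropBase} says that nothing is gained by having to assess only the one it does return. Up to a factor of two, this is a general phenomenon.

Let $P_1,\ldots,P_K$ be laws on $\R^d$, let $\mathcal W$ be a finite set of models, and let $L(j,w)\in\R$ be any characteristic of model $w$ under $P_j$, such as its risk or its mean squared prediction. The minimax error for assessing all models is
\[
\mathcal U_m=\inf_{\hat L}\max_{j}\ \E_j\max_{w\in\mathcal W}|\hat L(w)-L(j,w)|,
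\]
where $\hat L$ ranges over possibly randomized estimators based on $m$ i.i.d.\ observations. Call the law of $(Y,U)\in\R^{d+1}$ an \emph{$\eta$-extension} of $P_j$ if $Y\sim P_j$ and $|U-Z|\le\eta$ for a standard normal $Z$ independent of $Y$. The minimax error for assessing the output of a known learner is, in the worst case,
\[
\mathcal A_m(\eta)=\sup_{\hat w}\ \inf_{\tilde L}\ \max_j\ \sup_{\eta\text{-extensions of }P_j}\E\,|\tilde L-L(j,\hat w)| .
\]
Both the learner $\hat w\in\mathcal W$ and the real-valued estimator $\tilde L$ are computed from the same $m$ i.i.d.\ copies of $(Y,U)$.

\begin{Theorem}\label{ThGen}
For all finite families of laws and models as above, all $m\ge1$ and all $\eta>0$,
\[
\tfrac12\,\mathcal U_m\le\mathcal A_m(\eta)\le\mathcal U_m .
\]
\end{Theorem}

\section{Applications and Discussion}\label{SecApp}

\subsection{Output layers and portfolios}

Suppose that $d$ output weights or portfolio weights are fitted at the rate $r=d$, so that $\lambda=\lim d^2/m$. Take $\alpha=0.05$, $T=1$ and $f=8\cdot\mathbf 1_{[0.02,1]}$. The limit in Theorem~\ref{ThClosed} is about $0.99$ for $d=o(\sqrt m)$, about $0.67$ for $d\sim\sqrt m$, and about $0.20$ for $d\sim2\sqrt m$ and beyond. Thus the whole value of the training sample is lost within a constant multiple of the critical dimension.

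\subsection{Networks with trained hidden layers}

Theorem~\ref{ThGen} does not need linearity. For networks $f_w$ with weights of finite precision, it applies to $L(j,w)=\E_jf_w(Y)^2$. A guarantee for the baseline which covers all training algorithms and all $\eta$-extensions can therefore improve on the best uniform bound by at most a factor of two.

If $L$ is a risk, a minimizer of $\hat L$ has excess risk at most $2\max_w|\hat L(w)-L(j,w)|$. Hence $\mathcal A_m(\eta)$ is at least a quarter of the minimax excess risk. For classifiers of VC dimension $V\ge2$ and $m$ above a constant multiple of $V$, the latter is of order $\sqrt{V/m}$ on a suitable finite family \citep[Chapter~14]{DGL96}. So the worst-case obstruction to risk estimation persists at sample sizes far beyond the overparameterized regime.

\subsection{Scope of the examples}

The results concern the worst case, which is what a theorem for all estimators with a given rate has to cover. Our learner is artificial, and our laws are tuned to the sample size $m$. A particular estimator, such as least squares, may well admit a bias correction. We make no claim for exactly Gaussian data, or for monitors that see the raw inputs of the monitoring period. We also optimize power only, not delay. A theory that keeps the full power of prediction monitoring beyond $dr=o(m)$ must assume more about the learner than its rate, or more about the data than closeness to an i.i.d.\ Gaussian sample.

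\section{Proofs}\label{SecProofs}

The lower bounds rest on a construction and three lemmas. The first lemma lets any $m$ parties with distinct labels disclose the sum of their inputs, and nothing more, although no party knows the labels of the others.

\begin{Lemma}\label{LemSum}
Let $\F$ be a prime field with more than $N$ elements, let $J_1,\ldots,J_m\in\{1,\ldots,N\}$ be distinct, and let $x_0,\ldots,x_m\in\F^p$. Let $(R_1,\ldots,R_N)$ be uniform on the tuples of polynomials of degree less than $m$, with coefficients in $\F^p$, which satisfy $\sum_jR_j(j)=x_0$. Put
\[
C_{ij}=R_j(J_i)+x_i\mathbf 1_{j=J_i},\qquad 1\le i\le m,\ 1\le j\le N .
\]
There is a linear map $\Lambda_J$, depending only on the labels, such that the array $(C_{ij})$ is uniform on $\{C:\Lambda_J(C)=x_0+\cdots+x_m\}$.
\end{Lemma}

\begin{proof}
For any array $C$, let $\tilde R_j$ be the polynomial of degree less than $m$ with $\tilde R_j(J_i)=C_{ij}$ for all $i$, and put $\Lambda_J(C)=\sum_j\tilde R_j(j)$. By interpolation, the displayed formula is a bijection from unconstrained tuples of polynomials onto all arrays. If $j$ is not among the labels, then $\tilde R_j=R_j$. If $j=J_i$, then $\tilde R_j(j)=C_{ij}=R_j(j)+x_i$. Hence $\Lambda_J(C)=\sum_jR_j(j)+\sum_{i\ge1}x_i$, and the bijection maps the constraint set onto the asserted set.
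\end{proof}

\paragraph{A random law.} Let $p=d-2$, $\kappa=m^{3/4}d^{1/4}$ and $N=m^3$, and let $\F$ be a prime field with $m^4<|\F|<2m^4$. For $x\in\R^p$ let $[x]$ be the integer vector with coordinates $\lfloor m^2x_j\rfloor$, reduced to $\F^p$ where needed.

Fix $h\in\R$ and $\sigma\in(-1,1)$. Draw independent vectors $\mu\sim N(0,I_p/\kappa)$ and $g_0\sim N(0,I_p)$, and put
\[
w_0=\sigma\kappa\mu+\sqrt{(1-\sigma^2)\kappa}\;g_0 .
\]
Then draw $R_1,\ldots,R_N$ as in Lemma~\ref{LemSum} with $x_0=[w_0]$. These objects are drawn once and determine a law $P$, as follows.

To generate one observation from $P$, draw independently $\xi\sim N(0,e^{h/\sqrt m})$, $z,g\sim N(0,I_p)$, $Z\sim N(0,1)$ and a label $J$ uniform on $\{1,\ldots,N\}$. Put
\[
X=\mu\xi+z,\qquad w=\xi\bigl(-\sigma z+\sqrt{1-\sigma^2}\,g\bigr).
\]
The \emph{message} of the observation consists of $J$ and $(R_j(J)+[w]\mathbf 1_{j=J})_{j\le N}$. Write it as a string of $O(m^4\log m)$ bits, of fixed length, and let $\iota\in[0,1)$ be the number with these binary digits. The observation is $Y=(\xi,X^\top,U)^\top$, where
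\begin{equation}\label{carrier}
U=\sgn(Z)\,\eta_m\bigl(\lfloor|Z|/\eta_m\rfloor+\iota\bigr).
\end{equation}
Then $U$ is centered, $|U-Z|\le\eta_m$, and $\iota$ is the fractional part of $|U|/\eta_m$. Given $P$, the observations are i.i.d. We call the distribution of $P$ the \emph{prior $(h,\sigma)$}.

\paragraph{The learner.} It reads the $m$ messages and applies $\Lambda_J$. It lifts the result to an integer vector with coordinates in $(-|\F|/2,|\F|/2)$ and normalizes this vector to $u\in\R^p$ with $\|u\|_2=1$. If a message is invalid, two labels agree or the vector is zero, $u$ is a fixed unit vector. The output is
\[
\hat v=(1,\varepsilon u^\top,0)^\top .
\]
This learner belongs to $\mathcal V_m$ and does not depend on $(h,\sigma)$. Given $P$ and the training sample, the predictions are independent with
\begin{equation}\label{stream}
\hat Y_k\sim N\bigl(0,(1+a_k)\theta_m\bigr),\qquad \theta_m=e^{h/\sqrt m}(1+\varepsilon u^\top\mu)^2+\varepsilon^2 .
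\end{equation}

The next lemma shows that $\sigma$ moves the baseline but is asymptotically invisible in the training sample. Write $D=(\xi_i,X_i)_{i\le m}$.

\begin{Lemma}\label{LemRed}
Fix $h$ and a compact interval $\mathcal I\subset(-1,1)$. Under the prior $(h,\sigma)$, uniformly in $\sigma\in\mathcal I$, the probability that $P\in\calP_m$ tends to one. Moreover, the joint law of the training sample and $\theta_m$ is within $o(1)$, in total variation, of a law with the following properties.
\begin{itemize}
\item[(i)] The training sample is generated from a pair $(D,W)$ by a Markov kernel which does not depend on $(h,\sigma)$. The $\xi_i$ are i.i.d.\ $N(0,e^{h/\sqrt m})$, and the conditional law of $(D,W)$ given the $\xi_i$ does not depend on $(h,\sigma)$.
\item[(ii)] We have
\[
\log\theta_m=\ell_0+2b_m\phi_m(\sigma)+\frac{h\,(1+o_\P(1))}{\sqrt m}.
\]
Here $\ell_0=o_\P(1)$ is a fixed function of $(D,W)$. The random function $\phi_m$ is determined by $(D,W)$ and a standard normal variable $G$ independent of everything in (i), and
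\[
\sup_{t\in\mathcal I}\bigl(|\phi_m(t)-t|+|\phi_m'(t)-1|\bigr)=o_\P(1).
\]
\end{itemize}
\end{Lemma}

\begin{proof}
We have $\E\|\mu\|_2^2=p/\kappa\le(d/m)^{3/4}$. The covariance matrix of the Gaussian vector $(\xi,X^\top,Z)^\top$ under $P$ therefore differs from $I$ by $O_\P((d/m)^{3/8})$ in operator norm. This proves the first claim.

\emph{Step 1: what the messages disclose.} Put $W=w_0+w_1+\cdots+w_m$. The labels are independent of $(\mu,D,w_0,\ldots,w_m)$, and are distinct with probability at least $1-1/m$. On this event, condition on everything except the polynomials and apply Lemma~\ref{LemSum}. It shows that, given $\mu$, the training sample is generated by a fixed kernel from $D$ and
\[
\sum_{i=0}^m[w_i]=[W+\delta],\qquad \delta=\sum_{i=1}^m\bigl(m^{-2}[w_i]-w_i\bigr),\qquad\|\delta\|_2\le\frac{\sqrt p}{m}.
\]
Now condition on $\mu$ and $(\xi_i,z_i,g_i)_{1\le i\le m}$. Then $D$ and $\delta$ are fixed, while $W$ is Gaussian with covariance $(1-\sigma^2)\kappa I_p$. Replacing $W+\delta$ by $W$ thus costs at most $\sqrt p/(m\sqrt{(1-\sigma^2)\kappa})=O(1/m)$ in total variation. After this replacement, $u$ is a fixed function of $W$.

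\emph{Step 2: the law of $W$.} Put $A=\kappa+\sum_i\xi_i^2$ and $\hat\mu=A^{-1}\sum_i\xi_iX_i$. Given $D$, the vector $\mu$ is $N(\hat\mu,I_p/A)$. Since $A(\mu-\hat\mu)=\kappa\mu-\sum_i\xi_iz_i$,
\[
\frac W{\sqrt A}=\sigma\,\sqrt A(\mu-\hat\mu)+\sqrt{1-\sigma^2}\;\frac{\sqrt\kappa\,g_0+\sum_i\xi_ig_i}{\sqrt A}.
\]
Given $D$, the vectors multiplying $\sigma$ and $\sqrt{1-\sigma^2}$ are independent and standard normal. Hence $W$ is conditionally $N(0,AI_p)$, whatever $\sigma$ is. This proves (i). It also shows that, given $(D,W)$, the vector $\mu$ is normal with mean $\hat\mu+\sigma W/A$ and covariance $(1-\sigma^2)I_p/A$. We may therefore write $u^\top\mu=x(\sigma)$, where
\[
x(t)=u^\top\hat\mu+t\,\frac{u^\top W}{A}+\sqrt{\frac{1-t^2}{A}}\;G .
\]

\emph{Step 3: expansion.} We have $A=(1+o_\P(1))m$ and $\|W\|_2=(1+o_\P(1))\sqrt{md}=o_\P(m)$. So with probability tending to one the lift recovers the integer vector $[W]$, and
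\[
u^\top W/A=(1+o_\P(1))\sqrt{d/m}.
\]
Also $\E\|\hat\mu\|_2^2\le\E\|\mu\|_2^2\to0$. Since $d\to\infty$, it follows that, uniformly on $\mathcal I$,
\[
x(t)=o_\P(1),\qquad x(t)-u^\top\hat\mu=(t+o_\P(1))\sqrt{d/m},\qquad x'(t)=(1+o_\P(1))\sqrt{d/m}.
\]
Let $\Psi_h(y)=\log(e^{h/\sqrt m}(1+\varepsilon y)^2+\varepsilon^2)$, so that $\log\theta_m=\Psi_h(x(\sigma))$. As $\varepsilon\to0$, uniformly in $|y|\le1$,
\[
\Psi_0'(y)=(2+o(1))\varepsilon,\qquad\Psi_h(y)-\Psi_0(y)=h(1+o(1))/\sqrt m .
\]
Because $\varepsilon\sqrt{d/m}=b_m$, assertion (ii) holds with $\ell_0=\Psi_0(u^\top\hat\mu)$ and $\phi_m(t)=(\Psi_0(x(t))-\ell_0)/(2b_m)$.
\end{proof}

The last lemma is the usual local power bound for Gaussian variances.

\begin{Lemma}\label{LemNP}
Let $(t_k)$ be a triangular array with $\max_k|t_k|\to0$ and $\frac12\sum_kt_k^2\to\rho^2$, where $0\le\rho<\infty$. Tests of $\bigotimes_kN(0,1)$ against $\bigotimes_kN(0,e^{t_k})$ with size at most $\alpha+o(1)$ have power at most $\Phi(\rho-z_\alpha)+o(1)$.
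\end{Lemma}

\begin{proof}
The log-likelihood ratio is $\frac12\sum_k\{(1-e^{-t_k})x_k^2-t_k\}$. By Lyapunov's theorem it converges in law to $N(-\rho^2/2,\rho^2)$ under the hypothesis and to $N(\rho^2/2,\rho^2)$ under the alternative. For $\rho>0$ apply the Neyman--Pearson lemma. For $\rho=0$ the total variation distance tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropBase}]
(i) Let $\tilde Y_i$ be i.i.d.\ Gaussian companions as in B--ii, and put $H=m^{-1}\sum_{i\le m}\tilde Y_i\tilde Y_i^\top-\Sigma$. For Gaussian samples with bounded $\|\Sigma\|_{op}$ and $d\le m$ one has $\|H\|_{op}=O_\P(\sqrt{d/m})$ \citep[Theorem~4.7.1]{Ve18}. Replacing $Y_i$ by $\tilde Y_i$ changes $\hat\theta_m$ and $\theta_m$ by $O_\P(\eta_m)$. With $e=\hat v-v$ we obtain
\[
\hat\theta_m-\theta_m=\bigl\{v^\top Hv+O_\P(\eta_m)\bigr\}+\bigl\{2e^\top Hv+e^\top He\bigr\}.
\]
The first bracket, multiplied by $\sqrt{m/2}$, is asymptotically standard normal.

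For the second bracket write $H=\Sigma^{1/2}H_0\Sigma^{1/2}$. For a fixed unit vector $y$, rotation invariance shows that $\|H_0y\|_2^2$ is distributed as $(\chi^2_m/m-1)^2+\chi_m^2\chi_{d-1}^2/m^2$, with independent $\chi_m^2$ and $\chi_{d-1}^2$. Since $d\to\infty$ and $\|\Sigma-I\|_{op}\to0$, this gives $\|Hv\|_2=(1+o_\P(1))\sqrt{d/m}$. The second bracket is thus bounded in absolute value by
\[
2\varepsilon\|Hv\|_2+\varepsilon^2\|H\|_{op}=(2+o_\P(1))b_m .
\]
It remains to divide by $\theta_m$, which tends to one.

(ii) Use the learner constructed above and the priors $(0,\pm\sigma)$, where $\max(c/2,0)<\sigma<1$. By Lemma~\ref{LemRed}, up to $o(1)$ in total variation the training sample can be taken to be the same under both priors, while the two values of $\theta_m$ differ by $(4\sigma+o_\P(1))b_m$. With probability tending to one, $\tilde\theta_m$ is farther than $cb_m$ from at least one of them. The two error probabilities therefore sum to at least $1-o(1)$.
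\end{proof}

We use two reductions in the next proofs. To bound $\Pi_m$ from above, we take the learner constructed above, one prior for the null hypothesis and one for the alternative. A monitor of level $\alpha$ has alarm probability at most $\alpha+o(1)$ under the null mixture. Its smallest power over $\calP_m$ is at most its power under the alternative mixture plus $o(1)$. By Lemma~\ref{LemRed} and \eqref{stream}, we may hand it $(D,W)$ in place of the training sample.

To bound $\Pi_m$ from below, we give tests with asymptotic size at most $\alpha$ along every sequence of learners and laws. Using them at a level $\alpha'<\alpha$ and letting $\alpha'\uparrow\alpha$ then gives the claim. If the claimed limit is $\alpha$, a coin toss suffices. The squared predictions satisfy
\begin{equation}\label{chi}
V_k:=\hat Y_k^2=\theta_m(1+a_k)\gamma_k^2+\text{remainder},
\end{equation}
where the $\gamma_k=\hat v^\top\tilde Y_{m+k}/(\hat v^\top\Sigma\hat v)^{1/2}$ are i.i.d.\ standard normal and independent of $(Y_i,\tilde Y_i)_{i\le m}$. Each remainder has absolute mean $O(m^{-2})$ and is negligible below.

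\begin{proof}[Proof of Theorem~\ref{ThClosed}]
\emph{Upper bound on the power.} Let $\lambda<\infty$, so that $b_m=(\sqrt\lambda+o(1))/\sqrt m$. Take the prior $(0,-\sigma)$ for the null hypothesis and $(h,\sigma)$ for the alternative. By Lemma~\ref{LemRed}, the conditional log-variance of $\hat Y_k$ is, respectively,
\[
\ell_0-\frac{2\sigma\sqrt\lambda}{\sqrt m}\qquad\text{and}\qquad\ell_0+\frac{h+2\sigma\sqrt\lambda+f(k/m)}{\sqrt m},
\]
up to remainders which are $o_\P(m^{-1/2})$ uniformly in $k$. There are at most $Tm$ predictions. The conditional Kullback--Leibler divergence caused by dropping the remainders is thus $o_\P(1)$, and dropping them costs $o(1)$ in total variation.

After this, the likelihood ratio depends only on the $\xi_i$ and on the predictions divided by their null standard deviation, which is a function of $(D,W)$. These variables are independent and Gaussian. Lemma~\ref{LemNP} applies with $m$ entries $h/\sqrt m$ and the entries $(h+4\sigma\sqrt\lambda+f(k/m))/\sqrt m$, $k\le Tm$. Hence $\limsup\Pi_m(a)\le\Phi(\rho-z_\alpha)$, where
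\[
2\rho^2=h^2+T\bigl(h+4\sigma\sqrt\lambda+\bar f\bigr)^2+\int_0^T(f-\bar f)^2\,dt .
\]
The minimum of the first two terms over $h$ is $\frac T{1+T}(4\sigma\sqrt\lambda+\bar f)^2$. The infimum over $|\sigma|<1$ gives $\rho=\rho_\lambda(f)$.

If $\lambda=\infty$, note that $\Pi_m(a)$ is nonincreasing in $r$. Replace $r$ by $\lambda'm/d$ with a finite $\lambda'>\bar f^2/16$ and apply the bound just proved.

\emph{Attainment.} Write $\rho=\rho_\lambda(f)$ and assume $\rho>0$. Let $\bar V$ and $\bar f_m$ be the averages of $V_k$ and $f(k/m)$ over $k\le Tm$. Put
\[
S_1=\frac1{\sqrt m}\sum_{k\le Tm}\bigl(f(k/m)-\bar f_m\bigr)\frac{V_k}{\bar V},\qquad
S_2=\sgn(\bar f)\sqrt m\,\Bigl(\frac{\bar V}{\hat\theta_m}-1\Bigr).
\]
Let $F=\int_0^T(f-\bar f)^2dt$. By \eqref{chi}, $S_1$ equals $G_1+o_\P(1)$ under the null hypothesis and $F+G_1+o_\P(1)$ under the alternative, where $G_1$ is asymptotically $N(0,2F)$. If $\lambda<\infty$, Proposition~\ref{PropBase}(i) gives, respectively,
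\[
S_2\le G_2+2\sqrt\lambda+o_\P(1)\qquad\text{and}\qquad S_2\ge G_2+|\bar f|-2\sqrt\lambda+o_\P(1),
\]
where $G_2$ is asymptotically $N(0,2+2/T)$. The pair $(G_1,G_2)$ is asymptotically normal with independent components, because the weights in $S_1$ sum to zero. Put
\[
S=S_1+\frac T{1+T}\bigl(|\bar f|-4\sqrt\lambda\bigr)_+\bigl(S_2-2\sqrt\lambda\bigr),
\]
and $S=S_1$ if $\lambda=\infty$. The corresponding combination $G_3$ of $G_1$ and $G_2$ is asymptotically $N(0,4\rho^2)$. We have $S\le G_3+o_\P(1)$ under the null hypothesis and $S\ge2\rho^2+G_3+o_\P(1)$ under the alternative. Raising an alarm if $S>2\rho z_\alpha$ gives asymptotic size at most $\alpha$ and asymptotic power at least $\Phi(\rho-z_\alpha)$.

Finally, for the learner $\hat v=v$ we have $B_m=0$, so the test for $\lambda=0$ applies. It is asymptotically optimal there, by Lemma~\ref{LemNP} applied to the Gaussian laws with covariance matrices $I$ and $\operatorname{diag}(e^{h/\sqrt m},1,\ldots,1)$.
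\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThOpen}]
Here $b_m\to0$, $m^{-1/2}=o(b_m)$ and $k^*=o(m)$.

\emph{Upper bound on the power.} Let $|c|<4$ and choose $\beta>0$ with $|c|/4+\beta<1$. Take $h=0$. Draw $\sigma$ uniformly from $\mathcal I_0=[c/4-\beta,c/4+\beta]$ under the null hypothesis, and from $\mathcal I_0-c/2$ under the alternative. In the representation of Lemma~\ref{LemRed}, $(D,W,G)$ is independent of $\sigma$ and has the same law in both cases.

Let $\ell$ be the conditional log-variance of the predictions from time $k^*$ on. Then $(\ell-\ell_0)/(2b_m)$ equals $\phi_m(\sigma)$ under the null hypothesis and
\[
\phi_m(\sigma)+\frac{\log(1+cb_m)}{2b_m}=\phi_m(\sigma)+\frac c2+o(1)
\]
under the alternative. The function $\phi_m$ tends to the identity in $C^1$, in probability. By the change of variables formula, the conditional law of $(\ell-\ell_0)/(2b_m)$ given $(D,W,G)$ therefore tends in both cases to the uniform law on $\mathcal I_0$, in total variation and in probability. So the two laws of $(D,W,\ell)$ are at total variation distance $o(1)$, and we may treat them as equal.

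Hand $\ell$ to the monitor as well. Given $(D,W,\ell)$, the variables $e^{-\ell/2}\hat Y_k$ are independent and standard normal, except that under the alternative the first $k^*-1$ have variance $(1+cb_m)^{-1}$. Lemma~\ref{LemNP} with $\rho^2=c^2\nu/2$ gives the bound.

\emph{Attainment.} Let $\bar V_1$ be the average of $V_k$ over $m<k\le2m$. Suppose first that $|c|>4$. By \eqref{chi} and Proposition~\ref{PropBase}(i), $|\bar V_1/\hat\theta_m-1|$ is at most $(2+o_\P(1))b_m$ under the null hypothesis and at least $(|c|-2+o_\P(1))b_m$ under the alternative. With the threshold $|c|b_m/2$, both error probabilities tend to zero.

Now let $0<|c|<4$ and $\nu>0$, so that $k^*\to\infty$. Let $\bar V_0$ be the average of $V_k$ over $k<k^*$. The statistic $\sgn(c)\sqrt{k^*/2}\,(\bar V_1/\bar V_0-1)$ is asymptotically $N(0,1)$ under the null hypothesis and $N(|c|\sqrt{\nu/2},1)$ under the alternative. Compare it with $z_\alpha$. In the remaining cases the claimed limit is $\alpha$.
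\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorSparse}]
The proofs of Proposition~\ref{PropBase}(i) and of attainment use only $\|v\|_2=1$, and we apply them to the first $s$ coordinates.

For the examples, run the construction with $s$ in place of $d$ and $p=s-1$, and omit $U$. Let the first $s$ coordinates of the observation be $O(\xi,X^\top)^\top$ and those of $\hat v$ be $O(1,\varepsilon u^\top)^\top$, where $O$ is an orthogonal matrix with first column $v$. The learner has finitely many possible outputs. For $s\ge3$ and a uniformly chosen such $O$, each coordinate of each output has a continuous law. We can thus fix $O$ so that all outputs have support $\{1,\ldots,s\}$.

Store each message bit $y\in\{\pm1\}$ in three further coordinates as $(e_1,e_2,e_1e_2y)$, with fresh independent fair signs $e_1,e_2$. This needs $O(m^4\log m)$ coordinates, which are available for large $m$. Fill the remaining ones with independent fair signs. Condition (b) holds, and these coordinates are a randomization of the message from which it can be recovered. Hence Lemma~\ref{LemRed} and its consequences hold unchanged.
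\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThGen}]
The upper bound follows from the choice $\tilde L=\hat L(\hat w)$.

For the lower bound we use the minimax theorem for finite parameter sets and nonnegative losses \citep[Section~2.9]{Fe67}. It provides a prior $\pi$ whose Bayes risk equals $\mathcal U_m$.

\emph{Step 1: an ideal experiment.} Draw $j\sim\pi$ and a sample $D$ of size $m$ from $P_j$. Given $D$, draw $j'$ from the posterior, independently of $j$. Reveal $D$ and the unordered pair $\{j,j'\}$. Let $\hat w$ be a function of this pair which maximizes $|L(j,w)-L(j',w)|$. Given $D$, the indices $j$ and $j'$ are exchangeable. Every estimator $\tilde L$ based on the revealed data therefore satisfies
\[
\begin{aligned}
\E|\tilde L-L(j,\hat w)|&=\tfrac12\E\bigl(|\tilde L-L(j,\hat w)|+|\tilde L-L(j',\hat w)|\bigr)\\
&\ge\tfrac12\E\max_w|L(j',w)-L(j,w)|\ \ge\ \tfrac12\,\mathcal U_m .
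\end{aligned}
\]
The last step holds because $L(j',\cdot)$ is a randomized estimator based on $D$ alone.

\emph{Step 2: realization by i.i.d.\ data.} Fix a finite partition of $\R^d$ and an integer $N\ge m$. The \emph{name} of an observation consists of its cell and an independent label uniform on $\{1,\ldots,N\}$. Identify the unordered pairs of indices with the elements of a finite abelian group.

Draw $j\sim\pi$. For every set $S$ of $m$ names, independently, do the following. Draw $j_S'$ from the posterior given that $m$ observations fall into the cells listed in $S$, or arbitrarily if this event is null. Then draw group elements $(x_{S,n})_{n\in S}$ uniformly, subject to their sum being $\{j,j_S'\}$. An observation $Y\sim P_j$ with name $n$ carries the message $(n,(x_{S,n})_{S\ni n})$, stored in $U$ as in \eqref{carrier} with $\eta$ in place of $\eta_m$. Given $j$ and all shares, the observations are i.i.d.\ from an $\eta$-extension of $P_j$.

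With probability at least $1-m^2/N$ the labels in the sample are distinct, and the names form a set $S_0$ of size $m$. Every other $S$ contains a name outside $S_0$, so its visible shares are uniform and independent of $(j,D,j'_{S_0})$ and of all other visible shares. The shares of $S_0$ are uniform given their sum. Hence the extended sample is a randomization of $(D,\{j,j'_{S_0}\})$, from which the learner recovers the pair and computes $\hat w$ as in Step~1.

Now let $N\to\infty$ and refine the partition along a sequence generating the Borel sets. By martingale convergence, the posterior given the cells tends in $L_1$ to the posterior given $D$. Thus the law of $(j,D,j'_{S_0})$ tends in total variation to that of $(j,D,j')$. We may truncate $\tilde L$ to the interval spanned by the values of $L$, so the loss is bounded and the approximation is uniform in $\tilde L$. Step~1 gives $\mathcal A_m(\eta)\ge\mathcal U_m/2$.
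\end{proof}

\end{document}
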